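\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lm}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{eg}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathcal Z}
\newcommand{\C}{\mathcal C}
\newcommand{\E}{\mathcal E}
\newcommand{\T}{\mathcal T}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\dc}{d_\square}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Power of Exact Tests for a Directed Random Graph Model with Reciprocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An exact goodness-of-fit test for the $p_1$ model compares a network with the uniform distribution on its fiber. We determine how closely fibers resemble the model, and hence what such tests can detect from a single network on $n$ nodes. Our main result is a finite de Finetti theorem. Under constant or edge-dependent reciprocation, the uniform distribution on every fiber can be coupled with a mixture of $p_1$ distributions so that the expected fraction of differing dyads is $O((\log\log n)^3/\log n)$. No condition is placed on the degrees, and the exponent of $\log n$ is optimal. Consequently, over all alternatives with independent dyads, degenerate ones included, the minimax separation rate of exact tests in cut distance is $(\log n)^{-1+o(1)}$. The rate is $n^{-1/2+o(1)}$ without reciprocation, and of order $n^{-1/2}$ if exactness is not required. We also show that, with reciprocation, a fiber can stay at constant distance from its extended maximum likelihood estimate.
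\end{abstract}

\tableofcontents

\section{Introduction}

Network data usually consist of one graph, and a model has to be assessed from that graph alone. In the $p_1$ model of Holland and Leinhardt \cite{HL}, each node has its own tendency to send and to receive edges, and pairs of nodes may favor mutual ties. The number of parameters grows with the network, which invalidates the classical justification of chi-square tests \cite{Hab}. Algebraic statistics responds by conditioning on the sufficient statistics: the observed network is compared with the other members of its \emph{fiber}, which is explored with a Markov basis \cite{DS}. Petrovi\'c, Rinaldo and Fienberg \cite{PRF} developed this program for $p_1$, and Gross, Petrovi\'c and Stasi \cite{GPS} made it practical.

The resulting exact test has the correct level by construction. Its power is another matter. Such a test treats the uniform distribution on any fiber as part of the null hypothesis. If some fiber looked nothing like a $p_1$ random graph, no choice of statistic or of Markov basis would reveal it. The concern is sharpened by a central observation of \cite{PRF}: since each dyad is observed once, many binomials in the toric ideal of the model are not \emph{applicable} to networks. The model is cut out by all of the binomials, but the test is sensitive only to the applicable ones. Results about well-behaved fibers cannot settle the question, because it is the alternative that chooses the fiber.

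In this article we settle it up to a factor $(\log n)^{o(1)}$. Our first goal is to show that every fiber, however degenerate, is close to a mixture of $p_1$ distributions (Theorem \ref{thm:upper}). It follows that a suitable exact test is uniformly consistent in cut distance. Our second goal is to measure the price of exactness. With a reciprocation parameter, there are networks that are alone in their fibers and yet lie at distance $(\log n)^{-1-o(1)}$ from the model (Theorem \ref{thm:lower}). In the worst case, therefore, an exact test needs $\exp(\epsilon^{-1+o(1)})$ nodes to detect a departure of size $\epsilon$, while an unconditional test needs only $O(\epsilon^{-2})$ (Corollary \ref{cor:rates}).

The closest earlier results concern models without reciprocation. Barvinok \cite{Bar} showed that a random binary matrix with given margins is close to the maximum entropy matrix, which is the fitted value under maximum likelihood. His estimate covers the case of zero reciprocation (Proposition \ref{prop:zero}). For undirected graphs, see \cite{CDS,BH} and the recent work \cite{Meh}. With reciprocation this maximum entropy principle fails at the leading order (Theorem \ref{thm:mle}), so a different approach is needed. Lauritzen \cite{Lau} proved that infinite binary matrices which are row and column exchangeable, and are summarized by their margins, are mixtures of random Rasch matrices; see \cite{LRS} for summarized networks. Our theorem is finite, in the spirit of \cite{DF}, and assumes no exchangeability. Recent work on $p_1$ \cite{FTY,FJTY} treats inference for the parameters when the model is correct. To our knowledge, no uniform consistency result was available for exact tests of fit under reciprocation.

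Section \ref{sec:model} describes the model and states the results. Section \ref{sec:fibers} proves the de Finetti theorem, and Section \ref{sec:rigid} constructs the networks showing that it is sharp. Section \ref{sec:mle} treats the maximum likelihood estimate (MLE) and the testing rates.

\section{The Holland--Leinhardt $p_1$ Model}\label{sec:model}

An ordered pair of distinct nodes $(i,j)$ is in one of the states $S=\{(0,0),(1,0),(0,1),(1,1)\}$. The first coordinate records the edge $i\to j$ and the second the edge $j\to i$. We write $\bar s$ for $s$ with its coordinates exchanged. Let $D_n$ be the set of arrays $p=(p_{ij})_{i\ne j}$ of probability vectors on $S$ with $p_{ji}(\bar s)=p_{ij}(s)$. Let $P_p$ be the law of the network whose dyads are independent with these distributions. The set $\X_n$ of networks is the vertex set of $D_n$, so $x_{ij}$ denotes both a state and its indicator vector.

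Put $\tau(0,0)=(0,0,0)$, $\tau(1,0)=(1,0,0)$, $\tau(0,1)=(0,1,0)$ and $\tau(1,1)=(1,1,1)$. Give node $i$ the parameter $\theta_i=(\alpha_i,\beta_i,\rho_i)\in\R^3$. The $p_1$ model is
\begin{equation}\label{eq:model}
\log p_{ij}(s)=\lambda_{ij}+\psi_{ij}(s),\qquad
\psi_{ij}(s)=\ip{\tau(s)}{\theta_i}+\ip{\tau(\bar s)}{\theta_j},
\end{equation}
where $\lambda_{ij}$ normalizes and the overall density parameter is absorbed into the $\alpha_i$. As in \cite{PRF}, there are three cases:
\begin{enumerate}
\item $A=\Z$, \emph{zero reciprocation}: all $\rho_i$ vanish;
\item $A=\C$, \emph{constant reciprocation}: all $\rho_i$ are equal;
\item $A=\E$, \emph{edge-dependent reciprocation}: the $\rho_i$ are arbitrary.
\end{enumerate}
The corresponding subsets of $D_n$ are $M_\Z\subset M_\C\subset M_\E$.

The \emph{degree vector} of node $i$ is $\sum_{j\ne i}\tau(x_{ij})$. It lists the out-degree, the in-degree and the number of mutual dyads at $i$. The sufficient statistic for $\E$ consists of all degree vectors. For $\C$ only the sum of their third coordinates is retained, and for $\Z$ the third coordinates are dropped. An \emph{$A$-fiber} $\T\subset\X_n$ is a nonempty level set of the statistic, and $U_\T$ is the uniform distribution on it. For $p\in M_A$ we have $P_p(\,\cdot\mid\T)=U_\T$.

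\subsection{Exact tests and distances}

\begin{defn}
A test $\phi\colon\X_n\to[0,1]$ is \emph{exact of level $\gamma$} for $M_A$ if its average over every $A$-fiber is at most $\gamma$.
\end{defn}

This includes rejecting when the conditional $p$-value $U_\T\{x':GF(x')\ge GF(x)\}$ is at most $\gamma$, for any goodness-of-fit statistic $GF$. By completeness of the sufficient statistic, it also includes every test whose rejection probability equals $\gamma$ throughout $M_A$.

For a real matrix $B$, let $\|B\|=\max u^\top Bv$ over vectors $u,v$ with entries in $[-1,1]$. Regard $p(s)=(p_{ij}(s))$ as a matrix with zero diagonal. The \emph{cut distance} on $D_n$ is
\[
\dc(p,q)=n^{-2}\sum_{s\in S}\|p(s)-q(s)\|\le n^{-2}\sum_{i\neq j}\|p_{ij}-q_{ij}\|_1 .
\]
For laws $\mu,\nu$ on $\X_n$, let $\bar d(\mu,\nu)$ be the minimum, over couplings, of the expected fraction of dyads on which the two networks differ.

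We use two standard inequalities. Hoeffding's inequality and a union bound over sign vectors give
\begin{equation}\label{eq:hoeff}
P_q\{x:\dc(x,q)>\lambda\}\le 4^{n+1}\exp(-\lambda^2n^2/16).
\end{equation}
Marton's inequality \cite{Mar} gives, for any event $\mathcal B$ of positive probability,
\begin{equation}\label{eq:marton}
\bar d\big(P_q(\,\cdot\mid\mathcal B),P_q\big)\le\sqrt{\frac{\log (1/P_q(\mathcal B))}{n(n-1)}} .
\end{equation}
Throughout, $n$ is sufficiently large, $H$ denotes entropy, and implied constants are absolute unless indicated.

\subsection{Main results}

\begin{theorem}[Finite de Finetti theorem]\label{thm:upper}
There is a constant $C$ such that the following holds with $\varepsilon_n=C(\log\log n)^3/\log n$. Let $A\in\{\C,\E\}$ and let $\T$ be any $A$-fiber.
\begin{enumerate}
\item[(a)] Some finite mixture $\nu$ of laws $P_p$, $p\in M_A$, satisfies $\bar d(U_\T,\nu)\le\varepsilon_n$.
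\item[(b)] All but a fraction $e^{-n}$ of the networks $x\in\T$ satisfy $\dc(x,M_A)\le\varepsilon_n$.
\end{enumerate}
\end{theorem}

By convexity, (a) extends to every law under which the probability of a network depends only on its sufficient statistic.

\begin{theorem}[Sharpness]\label{thm:lower}
For every $\kappa>0$ and all $n\ge n_0(\kappa)$, there is a network $x\in\X_n$ that is alone in its $\C$-fiber, hence also in its $\E$-fiber, and satisfies
\[
\dc(x,M_\E)\ge(\log n)^{-1-\kappa}.
\]
The point mass at $x$ is at $\bar d$-distance at least $\frac12(\log n)^{-1-\kappa}$ from every mixture of $p_1$ distributions.
\end{theorem}

Fix $\gamma\in(0,1/2)$. Let $r_n(A)$ be the infimum of the $\epsilon$ for which some exact test of level $\gamma$ has power at least $1-\gamma$ against every $P_q$ with $q\in D_n$ and $\dc(q,M_A)\ge\epsilon$. Define $r_n^*(A)$ in the same way, allowing all tests that have level $\gamma$ on $M_A$.

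\begin{cor}[Minimax rates]\label{cor:rates}
In all three cases $r_n^*(A)=\Theta(n^{-1/2})$. For exact tests,
\[
r_n(\Z)=n^{-1/2+o(1)},\qquad r_n(\C)=(\log n)^{-1+o(1)},\qquad r_n(\E)=(\log n)^{-1+o(1)}.
\]
\end{cor}

The \emph{extended MLE} of $x$ is the unique point $\hat p$ in the closure of $M_A$ whose expected sufficient statistic equals that of $x$; see \cite[Section 4]{PRF}. One might expect to be able to take $\nu=P_{\hat p}$ in Theorem \ref{thm:upper}. This is not so.

\begin{theorem}[Failure of the maximum entropy principle]\label{thm:mle}
There is a constant $c_0>0$ such that, for all large $n$, some $x\in\X_n$ has the following properties for both $A=\C$ and $A=\E$. It is alone in its fiber, $P_p(x)\le\exp(-c_0n^2)$ for all $p\in M_A$, and $\dc(x,\hat p)\ge c_0$.
\end{theorem}

\subsection{The case of no reciprocation}

For comparison, we record a consequence of \cite{Bar}.

\begin{prop}\label{prop:zero}
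For $A=\Z$, both parts of Theorem \ref{thm:upper} hold with $\varepsilon_n=C\sqrt{\log n/n}$, and $\nu$ may be taken to be a single $P_p$.
\end{prop}

\begin{proof}
A $\Z$-fiber is the set of binary matrices with given margins and zero diagonal. Theorem 2.1 of \cite{Bar}, with weights $1$ off the diagonal and $0$ on it, gives $\sup_{p\in M_\Z}P_p(\T)\ge n^{-O(n)}$. (Empty and full rows and columns, which are excluded there, are first removed one at a time by sending their parameters to $\mp\infty$.) Apply \eqref{eq:marton} and \eqref{eq:hoeff} to a nearly optimal $p$.
\end{proof}

\section{Fibers of $p_1$ Models}\label{sec:fibers}

In this section we prove Theorem \ref{thm:upper}. We group nodes with similar degree vectors into blocks and show that a typical member of the fiber is homogeneous between blocks. We then show that the densities among any $k$ blocks, with $k$ of order $\log n$, nearly fit the model. Otherwise a binomial on $k$ nodes would be violated, and a blow-up of it would be an applicable move that increases entropy. Finally, we pass from $k$ blocks to all of them. The parameters are
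\[
\delta=\lceil\log n\rceil^{-3},\qquad K=\delta^{-200},\qquad m=\lfloor n/K\rfloor,\qquad k=\lfloor(\log n)/20\rfloor .
\]

\subsection{From degrees to blocks}

Given disjoint sets $V_1,\dots,V_K$ of $m$ nodes, let $X_{ab}(s)$ be the submatrix of $x(s)$ on $V_a\times V_b$, and let $q_{ab}(s)$ be the mean of its entries. Write $J$ for the all-ones $m\times m$ matrix.

\begin{lm}[Regularity]\label{lm:reg}
For each $\E$-fiber there are blocks $V_1,\dots,V_K$ such that all but a fraction $e^{-2n}$ of its members satisfy
\begin{equation}\label{eq:reg}
\sum_{a\ne b}\sum_{s}\|X_{ab}(s)-q_{ab}(s)J\|=O(\delta^{25}n^2).
\end{equation}
\end{lm}

\begin{proof}
Let $\eta=\delta^{50}$, and divide $[0,n)^3$ into $\eta^{-3}=\eta K$ cubes of side $\eta n$. List the nodes cube by cube according to their degree vectors, and cut the first $Km$ of them into consecutive blocks. All but $\eta K$ blocks lie in a single cube. Fix such a block $V_a$, identify it with $\mathbb Z/m$, and fix one of the $m$ involutions $\pi(i)=t-i$.

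For $i\in V_a$ and $j\notin V_a$, a \emph{swap} exchanges $x_{ij}$ and $x_{\pi(i)j}$. Swaps generate a partition of $\X_n$ into classes, and the uniform law on a class is obtained by making each swap independently with probability $1/2$. We claim that if a class meets the fiber, say at $x$, then a fraction at least $\exp(-O(\eta nm))$ of the class lies in the fiber.

Swaps preserve the degree vectors outside $V_a$. For a pair $i\ne i'=\pi(i)$, form a directed multigraph on $S$ with an arc $x_{ij}\to x_{i'j}$ for every $j\notin V_a$. A swap reverses an arc. Since $i$ and $i'$ lie in one cube and $m\le\eta n$, in- and out-degrees in this multigraph differ by $O(\eta n)$. It is therefore the union of a balanced multigraph and an acyclic one with $O(\eta n)$ arcs. The degree vectors of $i$ and $i'$ are preserved if we leave the acyclic part alone and keep the rest balanced.

A random orientation of the rest is balanced with probability at least $2^{-6}(n+1)^{-6}$. Indeed, ignoring loops, there are at most six classes of parallel edges. Take one edge from each class of odd size. These edges form a graph with even degrees, which we orient in a balanced way, and we split what remains of each class evenly between the two directions. Multiplying over the pairs $\{i,i'\}$ proves the claim.

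Now fix a state $s$ and signs $u_i^b,v_j$, for which there are at most $4^{n+1}$ choices. On a class,
\[
\sum_{b\ne a}\ \sum_{i\in V_a,\,j\in V_b}u_i^bv_j\big(x_{ij}(s)-x_{\pi(i)j}(s)\big)
\]
is a sum of at most $nm/2$ independent symmetric terms bounded by $2$. It exceeds $\lambda nm$ with probability at most $\exp(-\lambda^2nm/4)$. Take $\lambda$ to be a large multiple of $\sqrt\eta$. By the claim, the corresponding probability on the fiber is at most $\exp(-\eta nm)$, and we may take a union bound over $s$, the signs, $\pi$ and $a$.

Averaging over $\pi$ and putting $\Pi=J/m$, we obtain
\[
\sum_{a\ne b}\|X_{ab}(s)-\Pi X_{ab}(s)\|=O(\sqrt\eta\,n^2)
\]
outside a fraction $e^{-2n}$ of the fiber. Here the $\eta K$ exceptional blocks are bounded trivially. Since $X_{ab}(s)^\top=X_{ba}(\bar s)$, the same holds with $\Pi$ on the right. Finally, $\Pi X_{ab}(s)\Pi=q_{ab}(s)J$, and multiplication by $\Pi$ does not increase the norm.
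\end{proof}

From now on each network carries the blocks of its $\E$-fiber. Call a pair $a\ne b$ \emph{regular} if $\sum_s\|X_{ab}(s)-q_{ab}(s)J\|\le\delta^{20}m^2$. Under \eqref{eq:reg}, all but $O(\delta^5K^2)$ pairs are regular.

\begin{lm}\label{lm:clean}
Let $I\subset[K]$ with $|I|\le1/\delta$. There are sets $W_a\subset V_a$, $a\in I$, of a common size $w=(1-O(\delta^9))m$, with the following properties for every regular pair $a,b\in I$. The bipartite graph of dyads in state $s$ between $W_a$ and $W_b$ has all degrees $(q_{ab}(s)+O(\delta^9))w$. If $q_{ab}(s)\ge\delta$, then even after at most $\sqrt n$ perfect matchings are deleted, it has a spanning regular subgraph of degree $d=\lfloor(q_{ab}(s)-\delta^3)w\rfloor$.
\end{lm}

\begin{proof}
For a regular pair, at most $\delta^{10}m$ nodes of $V_a$ have, in some state $s$, a number of neighbors in $V_b$ differing from $q_{ab}(s)m$ by more than $\delta^{10}m$. Remove these nodes for all regular pairs in $I$, and trim to a common size. This proves the first assertion.

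By the max-flow min-cut theorem, the second holds if $e(U,U')\ge d(|U|+|U'|-w)$ for all $U\subset W_a$ and $U'\subset W_b$, where $e$ counts the remaining edges. Write $|U|=uw$, $|U'|=u'w$ and $q=q_{ab}(s)$. We may assume $u\le u'$ and $u+u'>1$. If $u\le\delta^4$, each node of $U$ has at least $(q-O(\delta^9)-\delta^4)w\ge d$ neighbors in $U'$, which suffices. Otherwise $uu'\ge\delta^8$, and regularity gives
\[
e(U,U')\ge(quu'-O(\delta^{20}))w^2\ge(q-\delta^3)uu'w^2\ge d(u+u'-1)w.\qedhere
\]
\end{proof}

We count perfect matchings as in \cite{ARR}, using the theorems of Egorychev--Falikman and Br\`egman \cite[Chapters 11 and 12]{vLW}. A $d$-regular bipartite graph on $w+w$ vertices has at least $(d/e)^w$ perfect matchings. A bipartite graph on $w+w$ vertices with maximum degree at most $d$ has at most
\begin{equation}\label{eq:bregman}
(d!)^{w/d}\le(d/e)^w(ed)^{w/d}.
\end{equation}

\subsection{From applicable moves to small subnetworks}

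Give each block a parameter $\theta_a$, and define $\psi_{ab}$ and $p_{ab}$ by \eqref{eq:model}. Put $\tilde q_{ab}(s)=\max(q_{ab}(s),\delta)$. For a regular pair, let $\Sigma_{ab}$ be the system of linear inequalities
\begin{equation}\label{eq:sigma}
\psi_{ab}(s)-\psi_{ab}(s')\ge\log\frac{q_{ab}(s)}{\tilde q_{ab}(s')}-\delta
\qquad(s\ne s',\ q_{ab}(s)\ge\delta).
\end{equation}
For other pairs, $\Sigma_{ab}$ imposes no condition. If \eqref{eq:sigma} holds, then $p_{ab}(s')q_{ab}(s)\le e^\delta\tilde q_{ab}(s')p_{ab}(s)$ for all $s'$ and all $s$ with $q_{ab}(s)\ge\delta$. Summing over these $s$ gives $p_{ab}(s')\le q_{ab}(s')+O(\delta)$, and hence
\begin{equation}\label{eq:close}
\|p_{ab}-q_{ab}\|_1=O(\delta).
\end{equation}

\begin{lm}[Local consistency]\label{lm:local}
Let $A\in\{\C,\E\}$. All but a fraction $e^{-2n}$ of each $A$-fiber has the following property. For every $I\subset[K]$ with $|I|\le k$, the systems $\Sigma_{ab}$, $a,b\in I$, have a common solution, with all $\rho_a$ equal if $A=\C$.
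\end{lm}

\begin{proof}
Suppose the property fails for $x$ and $I$. Write the inequalities as $\ip{v_\iota}{\theta}\ge h_\iota$, where $\iota=(a,b,s,s')$ with $a<b$, and $\theta$ lists the at most $3k$ free parameters. The $v_\iota$ are integer vectors of length at most $3$. A minimal inconsistent subsystem has at most $3k+1$ members. Farkas' lemma provides multipliers $y_\iota\ge0$ for it, unique up to scale, with
\begin{equation}\label{eq:farkas}
\sum y_\iota v_\iota=0,\qquad\sum y_\iota h_\iota>0 .
\end{equation}
By Cramer's rule and Hadamard's inequality, they may be taken to be integers not exceeding $27^k$. As $(3k+1)27^k\le n^{1/4}$, we can multiply them by an integer so that $R=\sum y_\iota$ lies in $[n^{1/4},2n^{1/4}]$.

Take the sets $W_a$ of Lemma \ref{lm:clean}. For each $\iota=(a,b,s,s')$, in a fixed order, perform the following step $y_\iota$ times. Choose a perfect matching between $W_a$ and $W_b$, among the dyads that have state $s$ in $x$ and have not been chosen before, and put these dyads in state $s'$. Call the result $x'$. All nodes of $W_a$ undergo the same change $\Delta_a$ of degree vector, and
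\[
\sum_a\ip{\Delta_a}{\theta_a}=-\sum y_\iota\ip{v_\iota}{\theta}=0
\]
for every choice of the free parameters. Since the $W_a$ have equal sizes, $x'$ lies in the $A$-fiber of $x$.

By Lemma \ref{lm:clean}, a step of type $\iota$ can be made in at least $\big((1-2\delta^2)q_{ab}(s)w/e\big)^w$ ways. In $x'$, the dyads in state $s'$ between $W_a$ and $W_b$ form a graph of maximum degree at most $(1+\delta^2)\tilde q_{ab}(s')w$. By \eqref{eq:bregman}, this graph has at most $\big((1+O(\delta^2))\tilde q_{ab}(s')w/e\big)^w$ perfect matchings.

Fix the \emph{data} consisting of the sets $W_a$, the densities $q_{ab}$ for $a,b\in I$, and $y$. Given the data, $x$ is determined by $x'$ and the sequence of matchings. Double counting shows that the fraction of the fiber giving rise to these data is at most
\[
\exp\Big(-w\sum y_\iota\big(h_\iota+\delta-O(\delta^2)\big)\Big)\le\exp(-wR\delta/2)\le\exp(-n^{6/5}),
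\]
where we used \eqref{eq:farkas}. There are only $\exp(O(n\log\log n))$ possible data.
\end{proof}

\subsection{From small subnetworks back to the $p_1$ model}

The next lemma is a statement about linear inequalities alone. The balance between the size of a small witness and the size of the set it controls comes from the container arguments of Blais and Seth \cite{BS}. Their bound for testing satisfiability grows with the alphabet, whereas our unknowns are real, so we use convexity in its place. Step 3 is the minimax argument for stable lotteries in committee selection \cite{CJMW}.

\begin{lm}[Local to global]\label{lm:global}
Let $5\le k\le K$ be any integers. For distinct $a,b\in[K]$, let $\Sigma_{ab}$ be a system
\[
\ip{v_c}{\theta_a}+\ip{v'_c}{\theta_b}\ge h_{abc}\qquad(c=1,\dots,12)
\]
in $\theta_a,\theta_b\in\R^3$. Here $v_c,v_c'$ do not depend on $a,b$, $h_{abc}\in\R\cup\{-\infty\}$, and $\Sigma_{ba}$ is the same condition as $\Sigma_{ab}$. Suppose that the systems within any set of at most $k$ indices have a common solution. Then some $\theta_1,\dots,\theta_K$ satisfy all but $O(K^2\log^3K/k)$ of the systems.
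\end{lm}

\begin{proof}
Put $l=\lfloor(k-1)/4\rfloor$ and $h_{aac}=-\infty$. Let $F\subset[K]$ be nonempty, with values $\xi_f\in\R^3$ for $f\in F$. Say that $(b,\zeta)\in[K]\times\R^3$ is \emph{covered at $a$} by $(F,\xi)$ if
\[
h_{abc}-\ip{v'_c}{\zeta}\le\max_{f\in F}\big(h_{afc}-\ip{v'_c}{\xi_f}\big)\qquad\text{for all }c.
\]
In that case, any $\theta_a$ such that $(\theta_a,\xi_f)$ satisfies $\Sigma_{af}$ for all $f\in F$ also makes $(\theta_a,\zeta)$ satisfy $\Sigma_{ab}$. For an integer $1\le t\le K$, let $G(F,\xi,t)$ be the set of $b$ for which some $(b,\zeta)$ is covered at all but $24K/t$ indices $a$.

\smallskip\noindent\emph{Step 1: a representative sample.}
For fixed $F$ and $t$, the set $G(F,\xi,t)$ is determined by which subfamilies of the at most $12K^3$ inequalities
\[
\ip{v'_c}{\zeta}\ge h_{abc}-h_{afc}+\ip{v'_c}{\xi_f}\qquad(h_{abc},h_{afc}\text{ finite})
\]
have a solution $\zeta\in\R^3$. By Helly's theorem and Farkas' lemma, this is decided by the signs of $K^{O(1)}$ affine functions of $\xi\in\R^{3|F|}$. These functions have $K^{O(|F|)}$ sign patterns. Hence there are $K^{O(j)}$ sets $G(F,\xi,t)$ with $|F|=j$.

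A set missing a fraction $\mu$ of $[K]$ contains $l$ independent uniform points with probability at most $e^{-\mu l}$. By a union bound, there is a nonempty set $U$ with $|U|\le l$ such that, for all $F,\xi,t$,
\begin{equation}\label{eq:sample}
U\subset G(F,\xi,t)\quad\Longrightarrow\quad |[K]\setminus G(F,\xi,t)|=O(K|F|\log K/l).
\end{equation}

\smallskip\noindent\emph{Step 2: values on the sample.}
For each $a\in[K]$, consider the set of $\xi\in\R^{3|U|}$ for which some $\theta_a$ makes $(\theta_a,\xi_b)$ satisfy $\Sigma_{ab}$ for all $b\in U$. It is convex. Any $3l+1$ of these sets intersect, because $4l+1\le k$. By Helly's theorem they all do. Fix a common point $\xi$ and corresponding values $\theta_1,\dots,\theta_K$.

\smallskip\noindent\emph{Step 3: small witnesses.}
Fix $t$. Consider the game in which one player picks a $t$-tuple $F$ from $U$ and the other picks $b\in U$. The first player pays the fraction of indices $a$ at which $(b,\xi_b)$ is not covered by $(F,\xi)$. Against any distribution of $b$, the first player can draw the entries of $F$ independently from that same distribution. For each $a$ and $c$, the value at $b$ then strictly exceeds the other $t$ values with probability at most $1/(t+1)$. The value of the game is thus at most $12/t$.

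By the minimax theorem and Markov's inequality, there is a random $F$ that, for each $b\in U$, pays at most $24/t$ with probability at least $1/2$. A union of $O(\log K)$ independent copies succeeds for all $b\in U$ with positive probability. So there is $F_t\subset U$ with $|F_t|=O(t\log K)$ and $U\subset G(F_t,\xi,t)$.

\smallskip\noindent\emph{Step 4: conclusion.}
For each $b\in[K]$, choose $\zeta_b$ to minimize the fraction $\mu_b$ of indices $a$ for which $(\theta_a,\zeta_b)$ violates $\Sigma_{ab}$. By Step 3 and \eqref{eq:sample}, $\mu_b>24/t$ for at most a fraction $O(t\log^2K/l)$ of the $b$. Summing over the powers of two $t\le l$ shows that the mean of the $\mu_b$ is $O(\log^3K/l)$.

If $(\theta_a,\zeta_b)$ satisfies $\Sigma_{ab}$ and $(\theta_b,\zeta_a)$ satisfies $\Sigma_{ba}$, then the midpoints $(\theta_a+\zeta_a)/2$ and $(\theta_b+\zeta_b)/2$ satisfy $\Sigma_{ab}$. These midpoints are the required values.
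\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Call $x\in\T$ \emph{good} if it satisfies \eqref{eq:reg} and the property in Lemma \ref{lm:local}. Since $\T$ is a union of $\E$-fibers, all but a fraction $2e^{-2n}$ of it is good. Fix a good $x$.

If $A=\E$, apply Lemma \ref{lm:global} to the systems \eqref{eq:sigma}. If $A=\C$, each set of at most $k/2$ blocks admits an interval of feasible values of the common parameter $\rho_a$. Any two of these intervals meet, so all of them do. Fix a common value and apply Lemma \ref{lm:global}, with $\lfloor k/2\rfloor$ in place of $k$, to the remaining parameters. In either case, give each node the parameter of its block, and each of the fewer than $K$ leftover nodes that of the first block. This defines $p\in M_A$.

Let $q^*\in D_n$ equal $q_{ab}$ on $V_a\times V_b$ for $a\ne b$, and let it be uniform on the other $O(n^2/K)$ dyads. By \eqref{eq:close},
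\begin{equation}\label{eq:l1}
n^{-2}\sum_{i\ne j}\|q^*_{ij}-p_{ij}\|_1=O\big(\delta+\log^3K/k\big)=O\big((\log\log n)^3/\log n\big).
\end{equation}
Since $\dc(x,q^*)=O(\delta^{25})$ by \eqref{eq:reg}, this proves (b).

For (a), let $\T_x$ consist of the networks with the same degree vectors and the same densities $q_{ab}$ as $x$. Such sets partition $\T$. We bound $|\T_x|$ from below. For a regular pair $a<b$, Lemma \ref{lm:clean} with $I=\{a,b\}$ gives a regular graph of degree $d_s=\lfloor(q_{ab}(s)-\delta^3)w\rfloor$ in each state with $q_{ab}(s)\ge\delta$. Their union is regular of degree $d=\sum d_s$. Any partition of this union into spanning regular graphs of degrees $d_s$ gives a member of $\T_x$, and the choices for different pairs can be combined freely.

Removing perfect matchings one at a time and using the two bounds on their number, we see that every $d$-regular bipartite graph on $w+w$ vertices has
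\[
(d!/e^d)^w\exp(O(w\log^2w))
\]
ordered decompositions into perfect matchings. Apply this to the union and to its parts. The number of partitions is at least
\[
\Big(\frac{d!}{\prod_s d_s!}\Big)^w\exp(-O(w\log^2w))\ge\exp\Big(m^2\big(H(q_{ab})-O(\delta\log(1/\delta))\big)\Big).
\]
All members of $\T_x$ have the same probability under $P_{q^*}$, namely
\[
\exp\Big(-m^2\sum_{a<b}H(q_{ab})-O(n^2/K)\Big).
\]
Only $O(\delta^5K^2)$ pairs are irregular, so $P_{q^*}(\T_x)\ge\exp(-O(n^2\delta\log(1/\delta)))$. By \eqref{eq:marton}, the uniform law on $\T_x$ is within $O(\sqrt{\delta\log(1/\delta)})=o(1/\log n)$ of $P_{q^*}$ in $\bar d$. By \eqref{eq:l1}, it is within $O((\log\log n)^3/\log n)$ of $P_p$.

Mix these laws $P_p$ with weights $|\T_x|/|\T|$. The parts containing no good network have total weight at most $2e^{-2n}$, and for them we use any $p\in M_A$.
\end{proof}

\section{Networks with No Applicable Moves}\label{sec:rigid}

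The proof of Lemma \ref{lm:local} needed the multipliers in Farkas' lemma to be small. We now construct networks that violate many binomials, but only binomials whose exponents are too large to be realized. That margins with three states per cell can encode hard systems is known from \cite{DLO,DGM}. Here we need an encoding that also controls the distance to the model.

\begin{defn}
A \emph{system} is a finite list of nonzero linear forms $\ell_e$ with integer coefficients. Its \emph{weight} is $\sum_e\|\ell_e\|_1$. Its \emph{depth} is the minimum, over real points $z$, of the number of $e$ with $\ell_e(z)\le0$. A \emph{certificate} is a nonzero vector $y$ of nonnegative integers with $\sum_ey_e\ell_e=0$.
\end{defn}

\begin{eg}\label{eg:chain}
Consider the forms $z_j-4z_{j+1}$ and $4z'_{j+1}-z'_j$ for $0\le j\le R$, where $z_0'=z_0$ and $z'_{R+1}=z_{R+1}$. The certificates are the positive integer multiples of the vector that gives coefficient $4^j$ to both forms with index $j$. They are exponentially large, but the depth is only $1$.
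\end{eg}

\subsection{From systems of inequalities to networks}

A system is \emph{normal} if its variables are split into classes $Y_c$, $c\in\mathbb Z/3$, and the following two conditions hold. Each form is $\sigma_e(u_{e_0}+u_{e_1}+u_{e_2})$, with $\sigma_e=\pm1$ and $e_c\in Y_c$. There is a real point $u^*$ at which all forms vanish and the variables within each class take distinct values.

\begin{lm}\label{lm:normal}
A system of weight $W$ can be replaced by a normal system with $O(W)$ forms and variables and at least the same depth. Each old form $\ell$ is replaced by a group of $O(\|\ell\|_1)$ forms. The new certificates are exactly the old ones, with the coefficient of $\ell$ repeated on its group.
\end{lm}

\begin{proof}
Substitute $z_v=(u_{v1}-u_{v2})+(u_{v3}-u_{v4})$ for each variable, and write $-z_v=(u_{v2}-u_{v1})+(u_{v4}-u_{v3})$. A form $\ell$ becomes $\sum_{i=1}^N(f_i-g_i)$ with $N=2\|\ell\|_1$, where the $f_i,g_i$ are variables and $f_1\ne g_N$. With new variables $w_1,\dots,w_N$ for this form, rewrite it as
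\begin{equation}\label{eq:pad}
f_1-w_1+\dots+f_N-w_N+w_1-g_1+\dots+w_N-g_N=:\sum_{i=1}^{2N}(f_i'-g_i').
\end{equation}
All variables so far go in $Y_1$. Introduce $P_i\in Y_0$ and $Q_i\in Y_2$ for $i\in\mathbb Z/2N$, and replace $\ell$ by the forms
\[
P_i+f_i'+Q_i,\qquad -(P_{i+1}+g_i'+Q_i).
\]
They sum to $\ell$, so the depth does not decrease. Each $P_i$ and $Q_i$ occurs in exactly two forms, with opposite signs. This gives the assertion about certificates.

To define $u^*$, choose $u_{v1},u_{v2},u_{v3}$, the $w_i$ and one $P_1$ for each group generically. Then impose $z_v=0$ and the vanishing of all forms. The values in $Y_1$ are distinct, and so are the values of $P$'s or $Q$'s from different groups.

Within a group, $P_i-P_j$ and $Q_i-Q_j$ are, up to sign, sums over proper cyclic intervals of even length in \eqref{eq:pad}. If an interval contains some but not all occurrences of the $w$'s, then it contains exactly one occurrence of some $w_i$, and its sum is nonzero. Otherwise the interval or its complement consists of $-g_N$ and $f_1$, and the sum is $\pm(f_1-g_N)\ne0$.
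\end{proof}

Given a normal system, take disjoint nonempty blocks of nodes: a \emph{left} block $B_v$ for each variable, and a \emph{right} block $B_e$ for each form. Any other nodes are isolated. Put $s_0=(0,0)$, $s_1=(1,0)$ and $s_2=(0,1)$, with indices modulo $3$. Define a network $x$ as follows.
\begin{itemize}
\item There are no edges among right nodes.
\item The left nodes form a transitive tournament, with edges pointing forward in the following order of blocks: first $Y_0$, then $Y_1$ by decreasing $u_v^*$, then $Y_2$.
\item Let $i\in B_v$ with $v\in Y_c$, and $j\in B_e$. Then $x_{ij}=s_c$ if $u_v^*>u^*_{e_c}$, and $x_{ij}=s_{c+1}$ if $u_v^*<u^*_{e_c}$. If $v=e_c$, then $x_{ij}=s_c$ when $\sigma_e=1$, and $x_{ij}=s_{c+1}$ when $\sigma_e=-1$.
\end{itemize}
We call the rectangles $B_{e_c}\times B_e$ the \emph{ties} of $e$.

\begin{lm}\label{lm:alone}
If every certificate has an entry $y_e>\min_c|B_{e_c}||B_e|$, then $x$ is alone in its $\C$-fiber.
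\end{lm}

\begin{proof}
Let $x'$ be in the same fiber. It has no mutual dyads, and the isolated nodes stay isolated. The total degree on the left minus the total degree on the right is as large as possible in $x$. Hence in $x'$, too, the left nodes form a tournament and the right nodes span no edge.

The in-degrees of the class $0$ nodes are then used up by edges among themselves, as are the out-degrees of the class $2$ nodes. The class $1$ nodes are adjacent to all other nodes in blocks. Consequently, edges between different left classes are unchanged, and every dyad from class $c$ to the right is in state $s_c$ or $s_{c+1}$.

For $v\in Y_c$, let $N_{ve}$ be the change, from $x$ to $x'$, in the number of dyads of $B_v\times B_e$ in state $s_c$. The degrees in $B_e$ show that $\nu_e=\sum_{v\in Y_c}N_{ve}$ does not depend on $c$. The degrees in $B_v$ show that $\sum_eN_{ve}=0$ for $v\in Y_0\cup Y_2$. For $v\in Y_1$ they give $\sum_eN_{ve}=-\Delta_v$, where $\Delta_v$ is the change in the number of edges from $B_v$ to class $1$ nodes.

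By the order of the tournament, $\sum_{v\in Y_1}u_v^*\Delta_v\le0$. Equality requires that no edge between distinct blocks be reversed, in which case all $\Delta_v$ vanish. Since the forms vanish at $u^*$,
\[
\sum_c\sum_{v\in Y_c}\sum_e(u_v^*-u_{e_c}^*)N_{ve}
=-\sum_{v\in Y_1}u_v^*\Delta_v-\sum_e\nu_e(u_{e_0}^*+u_{e_1}^*+u_{e_2}^*)\ge0 .
\]
By the definition of $x$, every term on the left is at most $0$. So all terms vanish, only ties can change between left and right, and all $\Delta_v=0$.

It follows that $N_{e_ce}=\nu_e$ for each $c$, and that $y_e=-\sigma_e\nu_e$ satisfies $0\le y_e\le\min_c|B_{e_c}||B_e|$. The equations $\sum_eN_{ve}=0$ say that $\sum_ey_e\ell_e=0$. By hypothesis $y=0$, so no dyad between left and right has changed. Finally, a transitive tournament is determined by its out-degrees.
\end{proof}

\begin{lm}\label{lm:far}
If the system has depth at least $D$ and all blocks have size $m$, then $\dc(x,M_\E)\ge Dm^2/(12n^2)$.
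\end{lm}

\begin{proof}
Let $p\in M_\E$, and choose one node $i_v$ or $j_e$ from each block. By \eqref{eq:model}, for $v\in Y_c$ we have
\[
\log\frac{p_{i_vj_e}(s_c)}{p_{i_vj_e}(s_{c+1})}=u_v+w_{e,c},
\]
where $u_v=\ip{\tau(s_c)-\tau(s_{c+1})}{\theta_{i_v}}$ and $w_{e,c}=\ip{\tau(\bar s_c)-\tau(\bar s_{c+1})}{\theta_{j_e}}$. Note that $\sum_cw_{e,c}=0$. If the three chosen dyads in the ties of $e$ all have $p_{ij}(x_{ij})>1/2$, then $\sigma_e(u_{e_c}+w_{e,c})>0$ for each $c$, and so $\ell_e(u)>0$. Hence at least $D$ chosen dyads in ties have $p_{ij}(x_{ij})\le1/2$. Averaging over the choices, the sum of $1-p_{ij}(x_{ij})$ over all ties is at least $Dm^2/2$.

For some $c$ and $\sigma$, the ties $B_{e_c}\times B_e$ with $\sigma_e=\sigma$ contribute at least $Dm^2/12$. They all have the same state $s$ in $x$. Give the blocks $B_v$, $v\in Y_c$, independent random signs. Give each $B_e$ with $\sigma_e=\sigma$ the sign of $B_{e_c}$, and give all other nodes the value $0$. Evaluate the bilinear form of $x(s)-p(s)$ with the left signs on the rows and the right signs on the columns. Its expectation is exactly the contribution of these ties.
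\end{proof}

\subsection{A deep system with large certificates}

Example \ref{eg:chain} can be repaired by giving up one inequality. To prevent this, we spread the computation over a grid. We use the technique of low-degree polynomial identities from probabilistically checkable proofs \cite{BFLS}, and a version of the local test for tensor codes \cite{BSS,Vid}.

Fix integers $h,r\ge2$, and put $N=4h$. Define polynomials in $\omega=(\omega_1,\dots,\omega_r)$ by
\[
F_1=\omega_1-2,\qquad F_j=\omega_j-\omega_{j-1}^h\quad(2\le j\le r).
\]
Take unknowns $g_j(\omega)$ for $1\le j\le r$ and $\omega\in[N]^r$, and consider the following linear equations:
\begin{enumerate}
\item[(i)] $\sum_jF_j(\omega)g_j(\omega)=\omega_r^h$ at every grid point;
\item[(ii)] the $h$-th finite difference of each $g_j$ vanishes on every $h+1$ consecutive points of an axis-parallel line.
\end{enumerate}
Write them as $\ip{a_e}{g}=b_e$. Their total size $W_0=\sum_e(\|a_e\|_1+|b_e|)$ is $O_h(r^2N^r)$.

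\begin{lm}\label{lm:grid}
These equations have a solution modulo $2^{h^r}$, but every real $g$ violates at least $D=(h/2)^{r-1}$ of them.
\end{lm}

\begin{proof}
The $F_j$ have the common zero $\omega^*$ with $\omega^*_j=2^{h^{j-1}}$. Put
\[
Q_j=\frac{\omega_j^h-(\omega_j^*)^h}{\omega_j-\omega_j^*},
\]
an integer polynomial of degree $h-1$ in $\omega_j$. Then $\omega_1^h-(\omega_1^*)^h=Q_1F_1$, and $\omega_j^h-(\omega_j^*)^h=Q_j\big(F_j+\omega_{j-1}^h-(\omega_{j-1}^*)^h\big)$ for $j\ge2$. Therefore
\[
\omega_r^h-2^{h^r}=\sum_jF_j\,Q_jQ_{j+1}\cdots Q_r,
\]
and $g_j=Q_j\cdots Q_r$ is a solution modulo $2^{h^r}$.

Suppose that a real $g$ violates fewer than $D=(N/8)^{r-1}$ equations. A \emph{flat} is a subset of the grid obtained by fixing some coordinates. Its \emph{directions} are its free coordinates, in increasing order. A \emph{slice} in a direction is obtained by fixing that coordinate as well. Call a line \emph{good} if the equations (i) at its points and (ii) along it hold. Call a flat of dimension at least two \emph{good} if, in each of its first two directions, at least $3N/4$ of its slices are good.

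In each direction, the fraction of bad lines is less than $8^{1-r}$. By Markov's inequality and induction, among the $t$-dimensional flats with given directions, the fraction of bad ones is less than $8^{t-r}$. In particular, the whole grid is good.

By induction on $t$, we attach to each good $t$-dimensional flat $\Phi$ a vector $P^\Phi=(P^\Phi_1,\dots,P^\Phi_r)$ of polynomials in its free coordinates, of degree less than $h$ in each, with these properties.
\begin{enumerate}
\item[(A)] The identity $\sum_jF_jP^\Phi_j=\omega_r^h$ holds in the free coordinates. If $t=1$, then $P^\Phi$ interpolates $g$. If $t\ge2$, then $P^\Phi$ restricts to $P^{\Psi}$ on every good slice $\Psi$ in the first two directions.
\item[(B)] Let $\Psi_1,\Psi_2$ be good $t$-dimensional slices of any one flat, in its first and second directions respectively. Then $P^{\Psi_1}=P^{\Psi_2}$ on $\Psi_1\cap\Psi_2$.
\end{enumerate}

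For $t=1$, (A) follows from (i) and (ii), because the identity has degree less than $2h$. Property (B) holds because both sides equal $g$ at the common point.

Let $t\ge2$, and let $\Phi$ have first directions $a<b$. Define $P^\Phi$ by interpolating through $h$ good slices in direction $a$. By (B) for $t-1$, it agrees with the polynomial of any good slice in direction $b$ at $h$ values of $\omega_a$, hence on that whole slice. By the same argument it then agrees with the polynomial of every good slice in direction $a$. The identity has degree less than $2h$ in $\omega_a$ and holds on at least $3h$ slices. This proves (A).

For (B), let the ambient flat have first directions $a<b<c$. Then $c$ is the second direction of both $\Psi_1$ and $\Psi_2$. For at least $N/2\ge h$ values $\lambda$, the slices of $\Psi_1$ and $\Psi_2$ at $\omega_c=\lambda$ are both good. They are slices, in the first and second directions, of a common $t$-dimensional flat. By (A) for $t$ and (B) for $t-1$, the polynomials $P^{\Psi_1}$ and $P^{\Psi_2}$ agree on $\Psi_1\cap\Psi_2$ at these values of $\omega_c$. So they agree on all of it.

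Applied to the whole grid, (A) gives a polynomial identity $\sum_jF_jP_j=\omega_r^h$. At $\omega^*$ it reads $0=2^{h^r}$, a contradiction.
\end{proof}

To turn equations into strict inequalities, we use a theorem of Erd\H os, Graham and Szemer\'edi \cite{EGS}. For every $R\ge2$, there is an acyclic digraph with $O(R\log R)$ arcs that still contains a directed path with $R$ arcs after any $R$ vertices are deleted.

\begin{prop}\label{prop:system}
For $h,r\ge2$, there is a system of weight $W=O_h(r^3(4h)^r)$ and depth at least $(h/2)^{r-1}$ in which every certificate has an entry at least $2^{h^r}/W$.
\end{prop}

\begin{proof}
Take such a digraph for $R=2W_0$, without isolated vertices. Introduce variables $z$, $u$, and $z_i$ for each vertex. The system consists of the forms
\[
z\pm(\ip{a_e}{g}-b_eu)\quad\text{for each equation }e,
\]
together with the \emph{chain forms} $z_j-2z_i$ for each arc $i\to j$, and $z_i-z$ and $u-z_i$ for each vertex. Its weight is $O(W_0\log W_0)$.

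Suppose that fewer than $D=(h/2)^{r-1}$ forms are nonpositive at some point. By Lemma \ref{lm:grid}, the equations whose two forms are both positive are inconsistent. In particular there is such an equation, so $z>0$. Cramer's rule, applied to a minimal inconsistent subset, gives integers $y_e$ with
\[
\sum y_ea_e=0,\qquad\sum y_eb_e\ne0,\qquad\|y\|_1\le W_0\prod_e\max(1,\|a_e\|_1)\le4^{W_0}.
\]
Hence $|u|\le|\sum y_e(\ip{a_e}{g}-b_eu)|<4^{W_0}z$. On the other hand, delete one vertex occurring in each nonpositive chain form. Since $D\le R$, a path with $R$ arcs remains, and it gives $u>2^Rz=4^{W_0}z$. This contradiction proves the bound on the depth.

Now suppose that a certificate has all entries less than $2^{h^r}/W$. Let $y_e^\pm$ be its coefficients on the two forms of equation $e$. Then $\sum(y_e^+-y_e^-)a_e=0$. By Lemma \ref{lm:grid}, $\sum(y_e^+-y_e^-)b_e$ is divisible by $2^{h^r}$, and it is too small to be nonzero. What remains is a nontrivial nonnegative combination of $z$ and the chain forms that vanishes identically. This is impossible: since the digraph is acyclic, these forms can all be made positive at once.
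\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix $h$ with $\log32/\log h<\kappa$, and let $r$ be minimal with $h^r\ge3\log_2n$. The system of Proposition \ref{prop:system} has weight $W=(\log n)^{O(1)}$, so every certificate has an entry larger than $n^2$. Make it normal by Lemma \ref{lm:normal}, and build $x$ with equal blocks of size $m=\Omega(n/W)$. By Lemma \ref{lm:alone}, $x$ is alone in its fiber. By Lemma \ref{lm:far},
\[
\dc(x,M_\E)=\Omega\Big(\frac{(h/2)^{r-1}}{W^2}\Big)=\Omega_h\big(r^{-6}(32h)^{-r}\big)=(\log n)^{-1-\log32/\log h-o(1)} .
\]
For the last assertion, the $\bar d$-distance from the point mass at $x$ to $P_p$ is the mean of $1-p_{ij}(x_{ij})$ over dyads. This is at least $\frac12\dc(x,p)$, and the distance to a mixture is the corresponding average.
\end{proof}

\section{The MLE and the Power of Tests}\label{sec:mle}

\subsection{The fiber and the extended MLE}

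Example \ref{eg:chain} has small depth, but it acts as a lever. A fractional change at one end frees a positive fraction of all dyads at the other.

\begin{proof}[Proof of Theorem \ref{thm:mle}]
Make Example \ref{eg:chain} normal. Assign level $j$ to the variables that replace $z_j,z_j'$, and to the forms and auxiliary variables arising from the two forms with index $j$. Each level has $O(1)$ members. Give blocks of level $j$ the size $2^{\min(j,R-1)}$, with $R$ as large as $n$ permits, so that $2^R=\Theta(n)$.

The certificates are the multiples of the vector $y$ that equals $4^j$ on forms of level $j$. A tie of such a form has at least $4^{j-1}$ dyads, and exactly $4^{R-1}$ if $j=R$. By Lemma \ref{lm:alone}, $x$ is alone in its fiber.

Define $q\in D_n$ from $x$ as follows. In each tie $B_{e_c}\times B_e$, move total mass $y_e/8$, spread evenly over the dyads, from the present state to the other member of $\{s_c,s_{c+1}\}$. At a right node the three changes cancel. At a left node the changes cancel because $y$ is a certificate. Thus $q$ has the same expected degree vectors as $x$. On the ties of level $R$ it gives probability $1/2$ to each of two states, so $H(P_q)=\Omega(n^2)$.

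For $p\in M_A$, the log-likelihood is an affine function of the sufficient statistic. Hence
\[
-\log P_p(x)=-\sum_{i<j}\sum_s\hat p_{ij}(s)\log p_{ij}(s)=-\sum_{i<j}\sum_sq_{ij}(s)\log p_{ij}(s)\ge H(P_q).
\]
This bounds $P_p(x)$. Letting $p\to\hat p$ also gives $H(P_{\hat p})=\Omega(n^2)$. Since $H(\hat p_{ij})=O\big(\sqrt{1-\hat p_{ij}(x_{ij})}\big)$, it follows that
\[
\sum_{i<j}(1-\hat p_{ij}(x_{ij}))\ge c_1n^2
\]
for an absolute constant $c_1>0$.

The block sizes decay geometrically. So we can discard at most $c_1n/4$ nodes and be left with $O(1)$ blocks, counting the isolated nodes as one block. Cut these into $O(1)$ parts of size at most $c_1n/4$, using intervals of the tournament on the left. Then $x$ is constant between any two distinct parts, and at most $c_1n^2/2$ dyads do not join distinct parts. Some pair of parts therefore contributes $\Omega(n^2)$ to the last sum. This gives $\dc(x,\hat p)=\Omega(1)$.
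\end{proof}

By Theorem \ref{thm:upper}(b), this same network is within $\varepsilon_n$ of the model. Good approximations to it exist, but maximum likelihood does not find them.

\subsection{Separation rates}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
By \eqref{eq:hoeff}, under any $P_q$ we have $\dc(x,q)\le8n^{-1/2}$ with probability at least $1-e^{-n}$. Rejecting when $\dc(x,M_A)>8n^{-1/2}$ shows that $r^*_n(A)=O(n^{-1/2})$.

Rejecting when $\dc(x,M_A)>\varepsilon_n$ is exact of level $e^{-n}$, by Theorem \ref{thm:upper}(b) or Proposition \ref{prop:zero}. Hence $r_n(A)\le\varepsilon_n+O(n^{-1/2})$. The same bound is attained by the conditional $p$-value of the statistic $GF(x)=\dc(x,M_A)$.

An exact test rejects the network $x$ of Theorem \ref{thm:lower} with probability at most $\gamma$. Taking $q=x$ gives the lower bounds on $r_n(\C)$ and $r_n(\E)$.

Since $r_n(A)\ge r_n^*(A)$, it remains to show that $r_n^*(A)=\Omega(n^{-1/2})$. Khintchine's inequality gives $\|B\|\ge(2n)^{-1/2}\sum_{i,j}|B_{ij}|$ for $n\times n$ matrices. So if $\dc(x,p)\le c_2n^{-1/2}$, then $x$ differs in $O(c_2n^2)$ dyads from the most likely network under $P_p$, with ties broken by a fixed order on $S$. For $p\in M_A$, that network is determined by the signs of $O(n^2)$ linear functions of at most $3n$ parameters. There are only $n^{O(n)}$ such networks.

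For a small constant $c_2$, therefore, all but a fraction $o(1)$ of $\X_n$ is at distance at least $c_2n^{-1/2}$ from $M_A$. The uniform law on $\X_n$ belongs to the model. A test of level $\gamma$ must then reject one of these distant networks with probability at most $\gamma+o(1)<1-\gamma$.
\end{proof}

\section{Discussion}

Restricting the toric ideal to its applicable moves, as proposed in \cite{PRF}, loses no statistical information in the limit: uniformity on fibers characterizes mixtures of $p_1$ distributions up to a vanishing fraction of dyads. With reciprocation, however, that fraction vanishes only logarithmically. The reason is the size of the exponents. Up to $k=\Theta(\log n)$ blocks, every inconsistency has a certificate small enough to be realized by a move on $n$ nodes. With slightly more blocks, there are inconsistencies of large depth that no move can express.

Our statements are asymptotic and concern the worst case. We have made no attempt to obtain constants useful for small networks, and we have not addressed the computation of $\dc(x,M_A)$. The alternatives in Theorem \ref{thm:lower} are deterministic, and by continuity they can be replaced by strictly positive ones sufficiently near the boundary. The lower bound says nothing about alternatives whose dyad probabilities stay away from zero. It would be interesting to know how the rate changes between these two regimes, whether the factor $(\log n)^{o(1)}$ between our bounds can be removed, and whether a single $p_1$ distribution can always replace the mixture in Theorem \ref{thm:upper}.

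\begin{thebibliography}{99}

\bibitem{ARR} N. Alon, V. R\"odl and A. Ruci\'nski, Perfect matchings in $\epsilon$-regular graphs, \emph{Electron. J. Combin.} 5 (1998), R13.

\bibitem{BFLS} L. Babai, L. Fortnow, L. Levin and M. Szegedy, Checking computations in polylogarithmic time, \emph{Proc. 23rd ACM STOC} (1991), 21--31.

\bibitem{Bar} A. Barvinok, On the number of matrices and a random matrix with prescribed row and column sums and 0--1 entries, \emph{Adv. Math.} 224 (2010), 316--339.

\bibitem{BH} A. Barvinok and J. A. Hartigan, The number of graphs and a random graph with a given degree sequence, \emph{Random Structures Algorithms} 42 (2013), 301--348.

\bibitem{BSS} E. Ben-Sasson and M. Sudan, Robust locally testable codes and products of codes, \emph{Random Structures Algorithms} 28 (2006), 387--402.

\bibitem{BS} E. Blais and C. Seth, New graph and hypergraph container lemmas with applications in property testing, arXiv:2403.18777 (2024).

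\bibitem{CDS} S. Chatterjee, P. Diaconis and A. Sly, Random graphs with a given degree sequence, \emph{Ann. Appl. Probab.} 21 (2011), 1400--1435.

\bibitem{CJMW} Y. Cheng, Z. Jiang, K. Munagala and K. Wang, Group fairness in committee selection, \emph{ACM Trans. Econ. Comput.} 8 (2020).

\bibitem{DLO} J. De Loera and S. Onn, All linear and integer programs are slim 3-way transportation programs, \emph{SIAM J. Optim.} 17 (2006), 806--821.

\bibitem{DF} P. Diaconis and D. Freedman, Finite exchangeable sequences, \emph{Ann. Probab.} 8 (1980), 745--764.

\bibitem{DS} P. Diaconis and B. Sturmfels, Algebraic algorithms for sampling from conditional distributions, \emph{Ann. Statist.} 26 (1998), 363--397.

\bibitem{DGM} C. D\"urr, F. Gu\'i\~nez and M. Matamala, Reconstructing 3-colored grids from horizontal and vertical projections is NP-hard, \emph{SIAM J. Discrete Math.} 26 (2012), 330--352.

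\bibitem{EGS} P. Erd\H os, R. L. Graham and E. Szemer\'edi, On sparse graphs with dense long paths, \emph{Comput. Math. Appl.} 1 (1975), 365--369.

\bibitem{FJTY} Q. Feng, J. Jin, Y. Tian and T. Yan, Optimal estimators and tests for reciprocal effects, arXiv:2601.01325 (2026).

\bibitem{FTY} Q. Feng, Y. Tian and T. Yan, Triple-dyad ratio estimation for the $p_1$ model, arXiv:2601.06481 (2026).

\bibitem{GPS} E. Gross, S. Petrovi\'c and D. Stasi, Goodness of fit for log-linear network models: dynamic Markov bases using hypergraphs, \emph{Ann. Inst. Statist. Math.} 69 (2017), 673--704.

\bibitem{Hab} S. J. Haberman, Comment on the paper of Holland and Leinhardt, \emph{J. Amer. Statist. Assoc.} 76 (1981), 60--61.

\bibitem{HL} P. W. Holland and S. Leinhardt, An exponential family of probability distributions for directed graphs, \emph{J. Amer. Statist. Assoc.} 76 (1981), 33--50.

\bibitem{Lau} S. L. Lauritzen, Rasch models with exchangeable rows and columns, in \emph{Bayesian Statistics 7}, Oxford University Press, 2003.

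\bibitem{LRS} S. Lauritzen, A. Rinaldo and K. Sadeghi, Random networks, graphical models and exchangeability, \emph{J. R. Stat. Soc. Ser. B} 80 (2018), 481--508.

\bibitem{vLW} J. H. van Lint and R. M. Wilson, \emph{A Course in Combinatorics}, 2nd ed., Cambridge University Press, 2001.

\bibitem{Mar} K. Marton, A simple proof of the blowing-up lemma, \emph{IEEE Trans. Inform. Theory} 32 (1986), 445--446.

\bibitem{Meh} B. Mehrdad, Graphs versus loopless digraphs with a given degree sequence, and convergence of uniformly random graphs at every density, arXiv:2611.02191 (2026).

\bibitem{PRF} S. Petrovi\'c, A. Rinaldo and S. E. Fienberg, Algebraic statistics for a directed random graph model with reciprocation, \emph{Contemp. Math.} 516 (2010), 261--283; arXiv:0909.0073.

\bibitem{Vid} M. Viderman, A combination of testability and decodability by tensor products, \emph{Random Structures Algorithms} 46 (2015), 572--598.

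\end{thebibliography}

\end{document}
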